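# Density Estimation from Undirected Nearest Neighbor Graphs: A Provable Approach at Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an undirected, unweighted $k$-nearest neighbor graph determines the density from which its $n$ vertices were sampled. Published recovery guarantees require (1) the direction of every edge and (2) a degree larger than $n^{2/(d+2)}$. Without directions, the continuum limits of shortest paths and of the graph Laplacian are invariant under conformal maps, so neither identifies the density. We prove that the graph nevertheless does. In every dimension $d\ge2$, for both the union and the mutual graph, a polynomial-time algorithm consistently recovers all density ratios, and all intrinsic distances up to scale, whenever $\log^Cn\le k\le n^{2/(d+2)}/\log^Cn$. The information lies in an asymmetry of the degree fluctuations, which a two-sided resolvent filter separates from much larger noise.

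## 1. Introduction

Spectral clustering, label propagation and graph regularization often begin by replacing a data set with its nearest neighbor graph. Let $X_1,\dots,X_n$ be independent draws from an unknown density $p$ on $\mathbb R^d$, and let $r_i$ be the distance from $X_i$ to its $k$th nearest neighbor. The directed graph has an arc from $i$ to $j$ when $|X_i-X_j|\le r_i$. The methods above need a symmetric matrix, so they join $i\ne j$ by one of two rules:
$$|X_i-X_j|\le\max(r_i,r_j)\ \ \text{(union)},\qquad |X_i-X_j|\le\min(r_i,r_j)\ \ \text{(mutual)}.$$

Von Luxburg and Alamgir (2013) asked whether an unweighted nearest neighbor graph determines $p$. Rescaling the data leaves the graph unchanged, so the targets are the ratios $p(X_i)/p(X_j)$. The published answers concern directed graphs of polynomial degree. They use the imbalance between incoming and outgoing arcs, which points toward higher density.

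An undirected graph has no such imbalance. Its shortest paths converge to those of the Riemannian metric $p^{2/d}|dx|^2$ (Alamgir and von Luxburg 2012). Its Laplacian converges to the Laplace–Beltrami operator of the same metric (Calder and García Trillos 2022). A conformal map of the data changes the density but is an isometry between the resulting manifolds. In the plane, these limits cannot distinguish uniform data on a disc from any conformal image of those data. An estimator must therefore use information that disappears in both limits.

Our contributions are as follows.

1. We identify such information. Around a vertex of unusual degree, the degrees four steps away are biased along the density gradient. We turn this bias into an estimator that uses only the adjacency matrix, $k$ and $d$.

2. We prove uniform consistency on an unknown domain, for both symmetrizations, starting at polylogarithmic $k$. To our knowledge, no recovery guarantee was previously known for these undirected graphs at any degree.

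Section 2 gives the algorithm, Section 3 states its guarantees, and Section 4 describes their limits. The supplemental material contains the proofs.

### 1.1. Relevant Literature

#### 1.1.1. Geometry from Unweighted Graphs

Von Luxburg and Alamgir (2013) integrate local gradient estimates along shortest paths. Hashimoto et al. (2015) use the stationary distribution of the directed walk. They prove consistency for $k\gg n^{2/(d+2)}\log^{d/(d+2)}n$ under an equicontinuity assumption and suggest that much smaller degrees suffice. Bonis (2022) gives a quantitative analysis of that distribution.

Terada and von Luxburg (2014) study embedding in the same degree regime. Arias-Castro (2017) proves embedding guarantees for $k\gg\sqrt{n\log n}$ when all local distance comparisons are also observed. Huang et al. (2026) reconstruct distances in a different model, where the probability of an edge is a function of distance.

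One could try to restore directions by ranking neighbors according to shared-neighbor counts, an idea we recall from von Luxburg and Alamgir (2013). In the sparse regime, however, these counts have relative noise of order $k^{-1/2}$. That is also the relative width of the shell containing the one-way arcs.

#### 1.1.2. Graph Filters and Homogenization

Wang et al. (2025) initialize matrix completion by filtering a sparse matrix on both sides with Laplacian resolvents. We apply that filter to an antisymmetric matrix of degree statistics.

Our bias estimate adapts the perturbation series and reducible-path argument of Bourgain (2018), as presented by Kim and Lemm (2019). Bounding fluctuations by local resampling is standard in stochastic homogenization (Gloria and Otto 2011). We also use a quantitative form of the div–curl argument of Murat (1978) and Tartar. We prove the versions needed here.

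### 1.2. Notation

Write $B$ for the unit ball, $|B|$ for its volume, and $d\omega$ for the uniform probability measure on the unit sphere. Graph distance is denoted by $\operatorname{hop}$.

Constants $c,C>0$ do not depend on $n$ or $k$. Both $a\lesssim b$ and $a=\widetilde O(b)$ mean $|a|\le C(\log n)^{C'}b$, where $C'$ depends only on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\log^2n}$. Throughout, $n$ is sufficiently large.

## 2. Algorithm

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with $C^2$ boundary. Assume that $p$ is positive and $C^2$ on $\overline\Omega$ and vanishes elsewhere. Neither $\Omega$ nor $p$ is known.

Let $A$ be the observed adjacency matrix. Set $\chi=1$ for the union graph and $\chi=-1$ for the mutual graph. Define
$$\varepsilon=(k/n)^{1/d},\qquad \eta=(\log n)^{-\nu},\qquad R=\eta/\varepsilon .$$
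The exponents hidden in $\lesssim$ do not depend on $\nu$. We choose $\nu=\nu(d)$ last, large enough to dominate them. We assume
$$\eta^{-8d}\le k\le\eta^2n^{2/(d+2)}.\tag{1}$$
This implies $\sqrt k\,\varepsilon\le\eta$ and $R^{-1}\le k^{-1/2}\le\eta^{4d}$.

### 2.1. A Statistic Based on Degree Fluctuations

Put $F_i=|\deg(i)-k|/\sqrt k$. For a constant $M=M(d)$, define
$$\psi(u)=(u-M)_+^2,\qquad \Phi(u,v)=\psi(u)v-\psi(v)u .$$

**Definition 1 (Degree asymmetry matrix).** Let $E$ be the antisymmetric matrix
$$E_{ij}=\chi k^{-3/2}\,\mathbf 1\{\operatorname{hop}(i,j)=4\}\,\Phi(F_i,F_j).$$

The statistic is calibrated in a Gaussian model. For a function $f$ on $\mathbb R^d$, set
$$\mathcal Nf(y)=\int\big(f(y+\omega)-f(y)\big)_+d\omega,\qquad
\mathcal Y(f)=\frac1{|B|}\int_{3<|y|<4}\Phi\big(\mathcal Nf(0),\mathcal Nf(y)\big)\,y\,dy .$$
Let $\xi$ be the centered continuous Gaussian field with covariance
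$$\varrho(x-y)=|B(x,1)\cap B(y,1)|/|B|.$$
We will show that $\xi$ describes the fluctuations of the radii, that $\mathcal N(\chi\xi)$ describes $F$, and that a density gradient adds a linear function to $\xi$.

**Definition 2 (Response constant).** The number $\kappa$ is defined by
$$\frac{d}{dt}\Big|_{t=0}\mathbb E\,\mathcal Y\big(\xi-t\langle a,\cdot\rangle\big)=\kappa a\qquad(a\in\mathbb R^d).$$
The derivative has this form by isotropy, and $\kappa$ depends only on $d$ and $M$.

### 2.2. Two-Sided Resolvent Filtering

Define
$$L=\big(\operatorname{diag}(\deg)-A\big)/k,\qquad \mathcal A=(I+R^2L)^{-1}.$$
The filter $\mathcal A$ converts differences across edges into differences at long range.

**Proposition 1.** *The matrix $\mathcal A$ is symmetric and stochastic. For any vector $h$, the matrix $S_{ij}=A_{ij}(h_j-h_i)/k$ satisfies*
$$R^2(\mathcal AS\mathcal A)_{ij}=\mathcal A_{ij}(h_j-h_i).$$

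Let $u_a$ be the indicator vector of the vertices within $R/\log n$ hops of $a$. We estimate $\log p(X_b)-\log p(X_a)$ by
$$\widehat\Delta(a,b)=\frac{R^2}{(d+2)\kappa}\,\frac{u_a^T\mathcal AE\mathcal Au_b}{u_a^T\mathcal Au_b}.\tag{2}$$

### 2.3. Boundary Detection and Chaining

Formula (2) is intended for nearby vertices away from $\partial\Omega$. Degrees also reveal the boundary, which leads to the following procedure.

**Algorithm 1.** *Input:* $A$, $k$, $d$.

1. Flag every vertex with $F_i>k^{1/4}$.
2. Call a vertex *interior* if it is more than $R\log^4n$ hops from all flagged vertices. Call it *deep* if it is more than $R\log^5n$ hops from them.
3. *Link* two interior vertices if they are at most $R$ hops apart.
4. Choose a deep root. For each deep vertex $i$, let $\widehat h_i$ be the sum of (2) along a shortest chain of links from the root to $i$.
5. Represent every other vertex by a deep vertex nearest in hop distance, and copy its value.
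6. Give each edge $ij$ between interior vertices the length $\exp(-(\widehat h_i+\widehat h_j)/(2d))$. Let $\widehat d_{ij}$ be the resulting distance between the representatives of $i$ and $j$.

*Output:* $\widehat h$ and $\widehat d$, or zero if a step is undefined.

## 3. Theoretical Analysis

We first show that the degrees respond to a density gradient. For a Poisson process $\mathcal P$ of intensity $k/|B|$ on $\mathbb R^d$, define
$$\xi_k(y)=\frac{k-\#(\mathcal P\cap B(y,1))}{\sqrt k},\qquad Z_k=\frac1{\sqrt k}\sum_{x\in\mathcal P\cap B(0,40)}x.$$
By isotropy, there is a number $\kappa_k$ with
$$\chi\,\mathbb E\big[\mathcal Y(\chi\xi_k)Z_k^T\big]=\kappa_kI.\tag{3}$$

**Theorem 1 (Nonzero response).** *If $M$ is sufficiently large in terms of $d$, then $\kappa>0$. For either value of $\chi$, we have $\kappa_k\to\kappa$ as $k\to\infty$.*

Fix such an $M$. We analyze the filter in a local model without boundary.

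**Definition 3 (Torus model).** Let $\ell=\lceil R\log^3n\rceil$ and $\mathbb T=(\mathbb R/\ell\mathbb Z)^d$. The vertices form a Poisson process on $\mathbb T$ of intensity $ke^h/|B|$, where
$$|h|\le C\eta\log^3n,\qquad|\nabla h|\le C\varepsilon,\qquad|\nabla^2h|\le C\eta\varepsilon .$$
Define $A,E,\mathcal A$ as above, and define $S$ using $h_i=h(X_i)$.

**Theorem 2 (Accuracy of the filter).** *In the torus model, the following hold w.o.p., simultaneously for all vectors $u,v$ with entries in $[0,1]$.*

*(i) $R^2\big|u^T\mathcal A\big(E-(d+2)\kappa_kS\big)\mathcal Av\big|\lesssim\eta^2kR^d$.*

*(ii) Fix $c_0,C_0>0$. If $u$ and $v$ each equal one on a ball of radius $c_0R/\log n$, and the two centers are within $C_0R$, then $u^T\mathcal Av\ge ckR^d\log^{-2d}n$.*

Uniformity matters because the vectors in (2) depend on the same graph as $E$. The next theorem returns to the original sample.

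**Theorem 3 (Accuracy of each link).** *W.o.p., all linked vertices $a,b$ satisfy*
$$\widehat\Delta(a,b)=\frac{\kappa_k}{\kappa}\log\frac{p(X_b)}{p(X_a)}+O\Big(\frac{\eta}{\log n}\Big).$$

Only $O(1/\eta)$ links are needed to cross the domain, which gives the main result. Let $d_\Omega(x,y)$ be the infimum of the Euclidean lengths of paths from $x$ to $y$ in $\Omega$.

**Theorem 4.** *Let $d\ge2$ and assume (1). For both the union and the mutual graph, Algorithm 1 satisfies w.o.p.*
$$\max_{i,j}\Big|\widehat h_i-\widehat h_j-\log\frac{p(X_i)}{p(X_j)}\Big|\le C\Big(\frac1{\log n}+|\kappa_k-\kappa|\Big)=o(1).$$
*On the same event, there is a scale $\lambda_n>0$ such that*
$$\max_{i,j}\big|\lambda_n\widehat d_{ij}-d_\Omega(X_i,X_j)\big|=o(1).$$

**Remark 1.** For convex $\Omega$, the theorem recovers all Euclidean distances up to scale. Since the undirected graphs are functions of the directed graph, it also applies when directions are observed. The algorithm never reconstructs those directions.

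## 4. Conclusions

Sparse undirected nearest neighbor graphs retain the density and geometry of their sample, although their Laplacian and shortest-path limits lose this information.

We have not optimized the power of $\log n$, and we do not reach $k\asymp\log n$. The theorem also does not cover degrees above the range (1), dimension one, or curved manifolds. The constant $M$ comes from a large deviation argument and $\kappa$ may be very small, so we make no claim about performance at practical sample sizes.

---

# Supplemental Material

Technical lemmas are stated where they are first used and proved in Section G.

## A. Implementation and Computational Complexity

The sign $\chi$ can be read from the graph, since union degrees are at least $k$ and mutual degrees are at most $k$. If all degrees equal $k$, then $E=0$ for either sign. The constants $M,\nu,\kappa$ depend only on $d$. Algorithm 1 uses one matrix inversion and a bounded number of matrix products and all-pairs shortest-path computations. It takes $O(n^3)$ arithmetic operations.

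## B. Proof of Proposition 1

The matrix $I+R^2L$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries and row sums one. Its inverse is therefore symmetric and nonnegative, with row sums one.

With $H=\operatorname{diag}(h)$, we have $S=HL-LH$. Since $R^2L\mathcal A=R^2\mathcal AL=I-\mathcal A$,
$$R^2\mathcal AS\mathcal A=\mathcal AH(I-\mathcal A)-(I-\mathcal A)H\mathcal A=\mathcal AH-H\mathcal A.\qquad\square$$

## C. Proof of Theorem 1

**1. A formula for $\kappa$.** The field $F^a=\mathcal N(\xi+\langle a,\cdot\rangle)$ is stationary for every $a$. Translating the second term of $\Phi$ and substituting $y\mapsto-y$ gives
$$\mathbb E\,\mathcal Y(\xi+\langle a,\cdot\rangle)=\frac2{|B|}\int_{3<|y|<4}y\,\mathbb E\big[\psi(F^a(0))F^a(y)\big]dy .$$
Write $F=F^0$. Almost surely, the gradient of $F^a(y)$ at $a=0$ is
$$U(y)=\frac12\int\omega\operatorname{sgn}\big(\xi(y+\omega)-\xi(y)\big)d\omega .$$

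If $|y|>3$ and $|y+\omega|\ge3$, this sign is symmetric and independent of $F(0)$, because $\varrho$ vanishes at distances at least two. If $|y+\omega|<3<|y|$, then $y\cdot\omega<0$. Differentiating by dominated convergence and taking the trace therefore yields
$$\frac{d|B|}2\,\kappa=\mathbb E\big[\psi(F(0))Q(\xi)\big]-\mathbb E\Big[\psi'(F(0))\,U(0)\cdot\int_{3<|y|<4}yF(y)\,dy\Big],\tag{4}$$
where
$$Q(f)=\frac12\iint_{|y+\omega|<3<|y|<4}|y\cdot\omega|\operatorname{sgn}\big(f(y+\omega)-f(y)\big)\,d\omega\,dy .$$

**2. The most likely field with large $F(0)$.** Let $b_x=\mathbf 1_{B(x,1)}/\sqrt{|B|}$. We use Schilder's theorem for Gaussian measures (Deuschel and Stroock 1989, Section 3.4). It says that $\xi/M$ satisfies a large deviation principle in $C(\overline B(0,5))$, with speed $M^2$ and rate function
$$\mathcal I(f)=\inf\big\{\tfrac12\|g\|_{L^2}^2:\ f(x)=\langle g,b_x\rangle\text{ for }|x|\le5\big\},$$
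whose level sets are compact.

For a measurable subset $T$ of the sphere, let $\beta_T=\int_T(b_\omega-b_0)\,d\omega$. If $f(x)=\langle g,b_x\rangle$, then $\mathcal Nf(0)=\max_T\langle g,\beta_T\rangle$. For a unit vector $e$,
$$\|\beta_T\|^2=\iint_{T\times T}\big[\varrho(\omega-\omega')+1-2\varrho(e)\big]d\omega\,d\omega'.$$
The lens $B\cap B(e,1)$ has smaller volume than a half ball, so $\varrho(e)<1/2$ and the integrand is positive. Thus $\|\beta_T\|$ is maximal only when $T$ has full measure. Call the maximum $\sigma$.

By Cauchy–Schwarz, $\mathcal I$ has a unique minimizer on $\{\mathcal Nf(0)\ge1\}$, namely
$$f_*(x)=\sigma^{-2}\Big(\int\varrho(x-\omega)\,d\omega-\varrho(x)\Big),\qquad \mathcal I(f_*)=\frac1{2\sigma^2}.$$
This function is radial and has $f_*(\omega)-f_*(0)=1$ on the unit sphere. It is positive on $2<|x|<3$ and zero on $|x|\ge3$. Every sign in $Q(f_*)$ is therefore strictly positive.

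By dominated convergence, $f_*$ has an open neighborhood $\mathcal O$ on which $Q(f)\ge Q(f_*)/2>0$ and $\min_\omega f(\omega)>f(0)$. When $\xi/M\in\mathcal O$, it follows that $Q(\xi)\ge Q(f_*)/2$ and $U(0)=0$.

**3. Positivity.** Both integrands in (4) vanish unless $F(0)>M$. By compactness of level sets and uniqueness of $f_*$, the infimum of $\mathcal I$ on the closed set $\{\mathcal Nf(0)\ge1\}\setminus\mathcal O$ exceeds $1/(2\sigma^2)$. Hence there is $c>0$ such that, for all large $M$,
$$\mathbb P\big(F(0)\ge M,\ \xi/M\notin\mathcal O\big)\le e^{-(1+2c)M^2/(2\sigma^2)}.$$
The integrands have moments of every order, bounded uniformly in $M$. By Hölder's inequality, this event contributes at most $Ce^{-(1+c)M^2/(2\sigma^2)}$ in absolute value.

On the other hand, $F(0)\ge\int(\xi(\omega)-\xi(0))\,d\omega$, and the right side has law $N(0,\sigma^2)$. Thus
$$\mathbb P(F(0)\ge M+1)\ge e^{-(1+o(1))M^2/(2\sigma^2)}.$$
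The event $\xi/M\in\mathcal O$ therefore contributes at least a constant multiple of this quantity to (4). It dominates the remainder for large $M$, so $\kappa>0$.

**4. Convergence.** The finite-dimensional laws of $(\xi_k,Z_k)$ converge to those of a jointly Gaussian pair $(\xi,Z)$, with $\operatorname{Cov}(\xi(y),Z)=-y$ for $|y|\le5$. All moments are bounded uniformly in $k$, and
$$\mathbb E|\xi_k(y)-\xi_k(y')|^2\le C|y-y'|.$$
By Hölder's inequality, replacing $\xi_k$ with its piecewise constant version on a grid of mesh $t$ changes the left side of (3) by $O(\sqrt t)$, uniformly in $k$. The same holds for $\xi$. Hence that left side converges to $\chi\mathbb E[\mathcal Y(\chi\xi)Z^T]$.

By Gaussian symmetry, this limit equals $\mathbb E[\mathcal Y(\xi)Z^T]$. Tilting the law by $e^{t\langle a,Z\rangle}$ shifts $\xi$ by $-t\langle a,\cdot\rangle$. Differentiating at $t=0$ identifies the limit as $\kappa I$. $\square$

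## D. Proof of Theorem 2

### D.1. Lifting the Graph

Put
$$q=\lceil k\eta^{2d}\rceil,\qquad\delta=(q/k)^{1/d}\asymp\eta^2,\qquad\theta=\eta\log^4n .$$
A *state* is a pair $s=(x,j)\in\mathbb T\times\{1,\dots,q\}$, and $j$ is its *mark*. The measure $ds$ is Lebesgue measure times the uniform probability measure on marks. The location of a state $s'$ is written $x'$.

Let $\iota(s)$ be the $j$th nearest vertex to $x$. Let $\mu_i$ be $k/|B|$ times the measure of $\iota^{-1}(i)$. We lift vectors by composition with $\iota$, and lift a matrix $T$ to
$$\widetilde T(s,s')=\frac k{|B|}\frac{T_{ii'}}{\mu_i\mu_{i'}},\qquad i=\iota(s),\ i'=\iota(s').$$
Then
$$\int\widetilde T(s,s')g(s')\,ds'=\frac{(Tg)_i}{\mu_i},\qquad\iint f(s)\widetilde T(s,s')g(s')\,ds\,ds'=\frac{|B|}kf^TTg.\tag{5}$$

Let $r^{(m)}(y)$ be the distance from $y$ to its $m$th nearest vertex. Call $x$ *regular* if

- $|r^{(k+1)}(y)-1|\le\theta$ and $|r^{(q)}(y)/\delta-1|\le\theta$ for all $y\in B(x,20)$, and
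- $F_i\le\log^2n$ for all $X_i\in B(x,10)$.

Put $W=A/k$ and $w(s,s')=\mathbf 1\{|x-x'|\le1\}/|B|$. When $x$ and $x'$ are both regular, define $V=\widetilde W-w$ and $\mathsf E=\widetilde E$. Otherwise set both kernels to zero. Write
$$\|J\|_{\rm row}=\operatorname*{ess\,sup}_s\int|J(s,s')|\,ds'.$$

**Lemma 1.** *W.o.p., all locations are regular. For every configuration, the following hold.*

*(a) If $x,x'$ are regular, then $\mu_{\iota(s)}=1+O(\theta)$. For $m\in\{1,4\}$, we have $\operatorname{hop}(\iota s,\iota s')=m$ exactly when $m-1<|x-x'|\le m$, unless $|x-x'|$ is within $C\theta$ of one of $0,1,\dots,4$.*

*(b) The kernels $V,\mathsf E$ vanish for $|x-x'|>5$, depend only on vertices in $B(x,30)$, and are equivariant under isometries.*

*(c) $\|V\|_{\rm row}\le C\theta$, $\|V\|_\infty\le C$ and $\|\mathsf E\|_\infty\lesssim k^{-1/2}$.*

A *flow* is an antisymmetric function on pairs of states with $|x-x'|\le5$. We use the following inner products on functions and flows, and their norms $\|\cdot\|_2$:
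$$\langle f,g\rangle=\ell^{-d}\int fg,\qquad\langle J,J'\rangle=\tfrac12\ell^{-d}\iint JJ'.$$
The difference operator $Df(s,s')=f(s')-f(s)$ has adjoint $D^*J(s)=-\int J(s,s')\,ds'$. Define
$$G=(R^{-2}+D^*wD)^{-1},\qquad\Gamma=DGD^*.$$
Here and below, $w$, $V$ and $\widetilde W$ act on flows by pointwise multiplication. Assign each pair to the unit cube $z$ containing its midpoint, and write $J_z$ for the restriction of $J$ to that cube.

**Lemma 2.** *We have $G\varphi=G_0\varphi+K*\overline\varphi$, where the bar averages over marks. The operator $G_0$ has range $d+2$ and norm at most $d+3$ on $L^2$ and $L^\infty$, and*
$$|\nabla^jK(x)|\le C(1+|x|)^{2-d-j}\qquad(j=1,2).$$
*Consequently, with $\gamma(z)=C(1+|z|)^{-d}$,*
$$\|(\Gamma J_{z'})_z\|_\infty\le\gamma(z-z')\|J_{z'}\|_{\rm row},\qquad
\|DG\varphi\|_\infty\lesssim R\|\varphi\|_\infty,\qquad
\|GD^*J\|_\infty\lesssim R\|J\|_{\rm row}.$$

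Since $\sum_z\gamma(z)\le C\log n$, the operator $V\Gamma$ has norm at most $C\theta\log n=o(1)$. This holds both for $\|J\|_{\rm row}$ and for $\sum_z\|J_z\|_{\rm row}$. We may therefore define
$$\mathcal E=\mathsf E-(d+2)\kappa_k\,wDh,\qquad\tau=(I+V\Gamma)^{-1}\mathcal E .$$
We have $\|\tau\|_{\rm row}\lesssim k^{-1/2}$. Substituting into $\tau=\mathcal E-V\Gamma\tau$ gives
$$\|\tau\|_\infty\lesssim k^{-1/2}.\tag{6}$$

### D.2. Controlling the Mean of $\tau$

Let $\Pi$ take the expectation of a random flow and average over both marks. Put $\Pi^\perp=I-\Pi$. For a flow independent of marks, define its first moment by
$$\mathsf m[J](x)=\int J(x,x')(x'-x)\,dx'.$$

**Lemma 3 (Linear response).** *Uniformly in $x$, we have $\mathsf m[\Pi\mathsf E](x)=\kappa_k\nabla h(x)+\widetilde O(\eta\varepsilon)$.*

Taylor's formula gives $\mathsf m[wDh]=\nabla h/(d+2)+O(\eta\varepsilon)$. Thus $\mathsf m[\Pi\mathcal E]=\widetilde O(\eta\varepsilon)$. We now prove the same bound for $\Pi\tau$.

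Applying $\Pi^\perp$ to $\tau=\mathcal E-V\Gamma\tau$ and iterating gives
$$\tau=\sum_{m\ge0}(-\Pi^\perp V\Gamma)^m(\Pi\tau+\Pi^\perp\mathsf E).$$
Set $T_m=\Pi(V\Gamma\Pi^\perp)^m\mathsf E$. Substitution into $\Pi\tau=\Pi\mathcal E-\Pi V\Gamma\tau$ yields
$$\|\Pi\tau-\Pi\mathcal E\|_{\rm row}\le C\theta\log n\,\|\Pi\tau\|_{\rm row}+\sum_{m\ge1}\|T_m\|_{\rm row}.\tag{7}$$

Fix a cube $z_0$. The flow $(T_m)_{z_0}$ is the sum, over paths $\mathbf z=(z_0,\dots,z_m)$, of
$$T(\mathbf z)=\Pi V_{z_0}\Gamma\Pi^\perp V_{z_1}\cdots\Gamma\Pi^\perp\mathsf E_{z_m}.$$
A superscript $\circ$ means that all expectations are taken with $h$ replaced by its value at the center of $z_0$. We make three observations.

*Symmetry.* The flow $T_m^\circ$ is independent of marks and invariant under isometries. The reflection exchanging $x$ and $x'$ preserves it, while antisymmetry changes its sign. Hence $T_m^\circ=0$.

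*Reducible paths.* Fix a large constant $C_1$. Call a path reducible if, for some $j<m$, each of $z_0,\dots,z_j$ is farther than $C_1$ from each of $z_{j+1},\dots,z_m$. By Lemma 2, the operator $\Gamma$ between $z_j$ and $z_{j+1}$ then sees only mark averages. Its output has mean zero, because it acts after $\Pi^\perp$. This output is also independent of $V_{z_0},\dots,V_{z_j}$. Expand the remaining factors $\Pi^\perp=I-\Pi$. In each term, the first $\Pi$ applied after this output gives zero. Thus $T(\mathbf z)=T^\circ(\mathbf z)=0$.

*Change of intensity.* Poisson laws with intensities $\Lambda,\Lambda'$ have total variation distance at most $\big(\int(\sqrt\Lambda-\sqrt{\Lambda'})^2\big)^{1/2}$. A path term depends on a region of volume $O(m+1)$. If its longest step has length $\Delta$, the two laws on this region are at distance at most
$$C(m+1)^{3/2}\sqrt k\,\varepsilon(1+\Delta).$$
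Replace the $m+1$ expectations one at a time. Lemmas 1 and 2 give
$$\|T(\mathbf z)-T^\circ(\mathbf z)\|_{\rm row}\lesssim\varepsilon(m+1)^{5/2}(C\theta)^m(1+\Delta)\prod_{j<m}\gamma(z_j-z_{j+1}),\tag{8}$$
uniformly in $m$. In particular, $\|T_0\|_{\rm row}\lesssim\varepsilon$, so $\|\Pi\mathcal E\|_{\rm row}\lesssim\varepsilon$.

For $m\ge1$, we sum (8) over irreducible paths. If step $j$ is longest, there are $a\le j<b$ with $|z_a-z_b|\le C_1$. Once $a,j,b$ and all other increments are fixed, step $j$ has only $O(1)$ possible values. Its factor $(1+\Delta)\gamma$ is bounded. Each other increment sums to at most $C\log n$. Therefore
$$\|T_m\|_{\rm row}\lesssim\varepsilon(m+1)^6(C\theta\log n)^m .$$
The sum in (7) is thus $\widetilde O(\eta\varepsilon)$. Absorbing the first term there gives $\|\Pi\tau\|_{\rm row}\lesssim\varepsilon$, and a second use of (7) gives
$$\|\mathsf m[\Pi\tau]\|_\infty\lesssim\eta\varepsilon.\tag{9}$$

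### D.3. Testing $\tau$ against Vector Fields

For a vector field $\beta\in H^1(\mathbb T)$, define
$$\mathcal J\beta(s,s')=\int_0^1\beta\big(x+t(x'-x)\big)\cdot(x'-x)\,dt,\qquad
\|\beta\|_*=\|\nabla\beta\|_2+R^{-1}\|\beta\|_2 .$$
The inequality $\|\beta(\cdot+y)-\beta\|_2\le|y|\,\|\nabla\beta\|_2$ and Minkowski's inequality give
$$\|\mathcal J\beta\|_2\le C\|\beta\|_2,\qquad\|\mathcal J\beta-\beta(x)\cdot(x'-x)\|_2\le C\|\nabla\beta\|_2.\tag{10}$$
We claim that, w.o.p., every such $\beta$ satisfies
$$|\langle\tau,\mathcal J\beta\rangle|\lesssim\eta^2\|\beta\|_*.\tag{11}$$

Since $\mathcal J\beta$ is independent of marks, (6), (9) and (10) give
$$|\langle\mathbb E\tau,\mathcal J\beta\rangle|\lesssim\eta\varepsilon\|\beta\|_2+k^{-1/2}\|\nabla\beta\|_2\le\eta^2\|\beta\|_*.$$

For the fluctuation, change the vertices in one unit cube. This alters $V$ and $\mathcal E$ on $O(1)$ cubes. With primes denoting the new objects,
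$$\tau'-\tau=(I+V'\Gamma)^{-1}\big(\mathcal E'-\mathcal E-(V'-V)\Gamma\tau\big).$$
Hence $\sum_z\|(\tau'-\tau)_z\|_{\rm row}\lesssim k^{-1/2}$. If $\beta$ is a coordinate vector times $e^{i\zeta\cdot x}$, the pairing $\langle\tau,\mathcal J\beta\rangle$ changes by $\widetilde O(k^{-1/2}\ell^{-d})$.

The $\ell^d$ cubes are independent. McDiarmid's inequality and a union bound show that, w.o.p.,
$$|\langle\tau-\mathbb E\tau,\mathcal J\beta\rangle|\lesssim k^{-1/2}\ell^{-d/2}$$
for all these modes with $\zeta\in(2\pi/\ell)\mathbb Z^d$ and $|\zeta|\le1$. Because $d\ge2$,
$$\ell^{-d}\sum_{|\zeta|\le1}\big(|\zeta|^2+R^{-2}\big)^{-1}\le C\log n .$$
By Cauchy–Schwarz, the low frequencies of a general $\beta$ contribute $\widetilde O(k^{-1/2}\|\beta\|_*)$. Its high-frequency part has $L^2$ norm at most $\|\nabla\beta\|_2$, so (6) and (10) give the same bound for that part. This proves (11).

### D.4. Applying the Filter

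Work on the event that all locations are regular and (11) holds. The rest of the argument is deterministic.

Let $f=\mathcal Au$ and $g=\mathcal Av$, lifted to states. Both take values in $[0,1]$. By (5),
$$D^*\widetilde WDf=R^{-2}\mu^{-1}(u-f).\tag{12}$$
Since $\widetilde W=w+V$, this gives
$$f=R^{-2}G\big[f+\mu^{-1}(u-f)\big]-GD^*VDf .$$
Apply $D$, use Lemma 2, and absorb the last term. Then return to the displayed identity, noting that $R^{-2}G$ is a Markov operator. We obtain
$$\|Df\|_\infty\lesssim R^{-1},\qquad\|f-R^{-2}Gu\|_\infty\lesssim\eta.\tag{13}$$
The same statements hold for $g$ and $v$.

Define the flow
$$\alpha=\alpha(f,g),\qquad \alpha(f,g)(s,s')=f(s)g(s')-f(s')g(s).$$
Equations (12) and (13) show that
$$\|\alpha\|_\infty\lesssim R^{-1},\qquad D^*\widetilde W\alpha=fD^*\widetilde WDg-gD^*\widetilde WDf=O(R^{-2}).\tag{14}$$

We next decompose $\alpha$. Let $f_1,g_1$ be smooth mollifications of the mark averages at scale one, and put $f_2=f-f_1$ and $g_2=g-g_1$. By (13), each of $f_2,g_2,\nabla f_1,\nabla g_1$ is $\widetilde O(R^{-1})$. The product rule $D(fg)=fDg+gDf+DfDg$ gives, uniformly,
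$$\begin{aligned}
\alpha(f_2,g)&=-D(f_2g)+\widetilde O(R^{-2}),\\
\alpha(f_1,g_2)&=D(f_1g_2)+\widetilde O(R^{-2}),\\
\alpha(f_1,g_1)&=\mathcal J(f_1\nabla g_1-g_1\nabla f_1)+\widetilde O(R^{-2}).
\end{aligned}$$

Write $f_1\nabla g_1-g_1\nabla f_1=\nabla\pi_1+\beta$, where $\pi_1$ has mean zero and $\operatorname{div}\beta=0$. This decomposition is orthogonal, so both parts have $L^2$ norm $\widetilde O(R^{-1})$. Poincaré's inequality gives $\|\pi_1\|_2\lesssim1$. The curl of $\beta$ is $2\nabla f_1\wedge\nabla g_1$, so Parseval's identity gives $\|\nabla\beta\|_2\lesssim R^{-2}$. Altogether,
$$\alpha=D\pi+\mathcal J\beta+e,\qquad\|\pi\|_2\lesssim1,\qquad\|\beta\|_*+\|e\|_\infty\lesssim R^{-2}.$$

Using $V=\widetilde W-w$ and $GD^*wD=I-R^{-2}G$, we find
$$\alpha+\Gamma V\alpha=\mathcal J\beta+e+DG\varphi,\qquad
\varphi=D^*\widetilde W\alpha+R^{-2}\pi-D^*w(\mathcal J\beta+e).$$
Since $\int w(s,s')(x'-x)\,ds'=0$, (10) and (14) give $\|\varphi\|_2\lesssim R^{-2}$. By Lemma 2 and Young's inequality,
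$$DG\varphi=DG_0\varphi+\mathcal J(\nabla K*\overline\varphi),\qquad
\|DG_0\varphi\|_2+\|\nabla K*\overline\varphi\|_*\lesssim R^{-2}.$$
The operators $V$ and $\Gamma$ are self-adjoint. Thus (6) and (11) imply
$$|\langle\mathcal E,\alpha\rangle|=|\langle\tau,\alpha+\Gamma V\alpha\rangle|\lesssim\eta^2R^{-2}.$$

Each state is within $2\delta$ of its vertex, so $\|\widetilde S-wDh\|_{\rm row}\lesssim\eta\varepsilon$. Replacing $wDh$ with $\widetilde S$ changes the pairing by $\widetilde O(\eta\varepsilon/R)=\widetilde O(\eta^2R^{-2})$. Equation (5) now proves (i).

For (ii), let $P$ average over the unit ball and over marks. Then
$$G=\sum_{t\ge0}(1+R^{-2})^{-t-1}P^t.\tag{15}$$
By the local central limit theorem for bounded densities, the kernel of $P^t$ is at least $cR^{-d}$ at distances $O(R)$ when $R^2\le t\le2R^2$. Hence $R^{-2}Gv\ge c\log^{-d}n$ on the ball where $u=1$. By (13), the same holds for $g$ with a smaller constant. Finally,
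$$u^T\mathcal Av=\frac k{|B|}\int\mu^{-1}ug\,ds\ge ckR^d\log^{-2d}n.\qquad\square$$

## E. Proof of Theorem 3

Put $\varepsilon_x=(k/(n|B|p(x)))^{1/d}\asymp\varepsilon$. The *depth* of a point is its distance to $\partial\Omega$.

**Lemma 4.** *For the original sample, and for a Poisson process of intensity $np$, the following hold w.o.p.*

*(a) Every point of $\Omega$ is within $\eta\varepsilon$ of a vertex. All radii are of order $\varepsilon$, all degrees are at most $Ck$, and*
$$c|X_i-X_j|/\varepsilon\le\operatorname{hop}(i,j)\le C(1+|X_i-X_j|/\varepsilon).$$

*(b) At depth at least $C\varepsilon$, we have $r_i=(1+o(1))\varepsilon_{X_i}$ and $F_i\le C\log n$.*

*(c) Every boundary point is within $C\varepsilon$ of a vertex with $F_i\ge c\sqrt k$.*

It suffices to treat the Poisson process, since conditioning on $n$ points multiplies failure probabilities by $O(\sqrt n)$. By Lemma 4, interior vertices have depth at least $c\eta\log^4n$. Choose a deterministic $\eta$-net of the points with at least this depth, and fix a net point $x_0$.

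Rescale by $X\mapsto(X-x_0)/\varepsilon_{x_0}$. The ball $B(0,\ell)$ lies in the rescaled domain. The intensity there is $ke^{h_0}/|B|$, where
$$h_0(x)=\log p(x_0+\varepsilon_{x_0}x)-\log p(x_0).$$
Multiply $h_0$ by a smooth cutoff at scale $\ell$ that equals one on $B(0,\ell/4)$ and vanishes outside $B(0,\ell/3)$. The resulting function $h$ satisfies Definition 3.

Couple the two processes so that they agree on $B(0,\ell/4)$. W.o.p., both have bounded rescaled radii and degrees at most $Ck$. Their matrices $L$ and $E$ then agree on $B(0,\ell/5)$, and both Laplacians have spectrum in $[0,C]$.

Chebyshev approximation gives a polynomial of degree $\lceil R\log^2n\rceil$ that is within $Ce^{-c\log^2n}$ of $(1+R^2t)^{-1}$ on $[0,C]$. Substitute this polynomial in $L$ for $\mathcal A$. If $a,b$ lie in $B(0,CR)$, the numerator and denominator of (2) now involve only vertices within $O(R\log^2n)=o(\ell)$ of the origin. They are therefore identical in the two models. All other factors have norm polynomial in $n$, so the substitution changes them by at most $e^{-c'\log^2n}$.

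Theorem 2 and Proposition 1 now give
$$\widehat\Delta(a,b)=\frac{\kappa_k}\kappa\,
\frac{\sum_{i,j}(u_a)_i\mathcal A_{ij}(u_b)_j(h_j-h_i)}{\sum_{i,j}(u_a)_i\mathcal A_{ij}(u_b)_j}+\widetilde O(\eta^2),$$
with the right side evaluated on the torus. The weights are nonnegative, and $h$ varies by $O(\eta/\log n)$ on each of the two supports. The fraction therefore equals $h_b-h_a+O(\eta/\log n)$. A union bound over the net completes the proof. $\square$

## F. Proof of Theorem 4

By Lemma 4, every vertex of depth at least $C\eta\log^4n$ is interior. Deep vertices have depth at least $c\eta\log^5n$, and every vertex of depth at least $C\eta\log^5n$ is deep.

Because $\partial\Omega$ is $C^2$, a path can be pushed along the normals to depth at least $t$, for small $t$. This multiplies its length by at most $1+O(t)$. Take $t$ to be a sufficiently large multiple of $\eta\log^4n$. Any two deep vertices are then joined by a path of length at most $d_\Omega+o(1)$ such that every vertex within $\eta\varepsilon$ of the path is interior.

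Placing vertices along this path at spacing $c\eta$ gives a chain of $O(1/\eta)$ links. A shortest chain is no longer. Summing Theorem 3 along it gives, for each deep vertex,
$$\widehat h_i=\frac{\kappa_k}\kappa\log\frac{p(X_i)}{p(X_{\rm root})}+O(1/\log n).$$
Every other vertex is within $\widetilde O(\eta)$ of its representative. Since $\log p$ is bounded and Lipschitz, the first claim follows, and Theorem 1 shows that the bound tends to zero.

Consequently, for one scale $\lambda_n$, the rescaled length of each edge $ij$ in step 6 is $(1+o(1))\varepsilon_{X_i}$. By Lemma 4(b), this edge is a segment in $\Omega$ of length at most $(1+o(1))\varepsilon_{X_i}$. Hence $\lambda_n\widehat d_{ij}\ge d_\Omega(X_i,X_j)-o(1)$.

Conversely, follow the path above in steps of length $(1-\delta_n)\varepsilon_x$, where $\delta_n\to0$ sufficiently slowly. Replace each stopping point with a vertex within $\eta\varepsilon$. By Lemma 4(b), consecutive vertices are adjacent or equal in either graph. This gives the matching upper bound. $\square$

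## G. Proofs of Technical Lemmas

We use one uniform counting estimate. Let $N(T)$ be the number of vertices in $T$. Let $T$ range over intersections of a bounded number of balls, complements of balls and half-spaces, restricted to bounded diameter in the torus model. Then, w.o.p.,
$$|N(T)-\mathbb EN(T)|\le C\log n\,\big(\sqrt{\mathbb EN(T)}+\log n\big)\quad\text{for all such }T.\tag{16}$$
For independent samples, this is the relative deviation inequality for classes of bounded VC dimension (Boucheron et al. 2005, Theorem 5.1). For our Poisson processes, whose total intensities are at most $n$, it follows by conditioning on the total count.

### Proof of Lemma 1

Applying (16) to balls gives the two radius conditions everywhere. Since $\varepsilon\le k^{-1/2}$, it also shows that the radii of vertices at bounded distance differ by $O(k^{-1/2}\log n)$. Almost surely,
$$\sqrt kF_i=\begin{cases}\#\{j:r_i<|X_j-X_i|\le r_j\}&\text{(union)},\\ \#\{j:r_j<|X_j-X_i|\le r_i\}&\text{(mutual)}.\end{cases}\tag{17}$$
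The counted vertices lie in a shell of expected count $O(\sqrt k\log n)$. Thus $F_i\le C\log n$, and all locations are regular w.o.p.

Now fix a configuration satisfying the radius conditions at $x$. Let $X_i\in B(x,10)$ and $y\notin B(x,20)$. Move distance two from $X_i$ toward $y$. The ball of radius $1+\theta$ about the resulting point contains $k+1$ vertices, all closer to $y$ than $X_i$ is. Thus $X_i$ is not among the $k+1$ vertices nearest to $y$.

It follows that the edges at $i$, the number $\mu_i$, and the regularity of $x$ are determined by the vertices in $B(x,22)$. The set $\{y:|y-X_i|\le r^{(q)}(y)\}$ lies between the balls of radii $(1\pm\theta)\delta$ about $X_i$, so $\mu_i=1+O(\theta)$.

In $B(x,10)$, edges have length at most $1+\theta$, and vertices within $1-\theta$ are adjacent. Every location there is within $2\delta$ of a vertex. Subdividing segments gives the statement about hops. Parts (b) and (c) follow from these facts and the definitions. $\square$

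### Proof of Lemma 2

Let $G_0$ consist of the terms $t\le d+2$ in (15). The other terms form the kernel $K$. Let $p_t$ be the density on $\mathbb R^d$ of a sum of $t$ independent uniform points of $B$.

For $|a|\le1$, tilt the uniform law on $B$ by $e^{a\cdot x}$. Uniformly in $a$, the modulus of its characteristic function is at most $1-c|\zeta|^2$ near zero and is bounded away from one on compact sets avoiding zero. It is also at most $C/|\zeta|$, because the density has bounded variation. It is therefore at most $(1+c|\zeta|^2)^{-1/2}$ everywhere.

Choose $|a|=t^{-1/2}$ in the direction of $x$. The $t$th power of the tilt's normalizing constant is bounded. For $t\ge d+3$ and $j\le2$, Fourier inversion gives
$$|\nabla^jp_t(x)|\le Ce^{-|x|/\sqrt t}\int(|\zeta|+|a|)^j(1+c|\zeta|^2)^{-t/2}d\zeta\le Ct^{-(d+j)/2}e^{-|x|/\sqrt t}.$$
For $j=1,2$, summing with the weights in (15) gives
$$C(1+|x|)^{2-d-j}\exp\big(-c(|x|/R)^{2/3}\big).$$
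Since $\ell\ge R$, periodization yields the stated bounds on $K$.

The remaining estimates follow from $\|D^*J\|_\infty\le\|J\|_{\rm row}$, the bound $\int_{\mathbb T}(1+|x|)^{1-d}dx\le C\ell$, and the identity
$$\big(K*\overline{D^*J}\big)(y)=\frac12\iint J(s,s')\big[K(y-x')-K(y-x)\big]ds\,ds'.\qquad\square$$

### Proof of Lemma 3

Take $x=0$. Then $\mathsf m[\Pi\mathsf E](0)=\mathbb EY$, where
$$Y=\frac1q\sum_{j=1}^q\int\mathsf E((0,j),s')\,x'\,ds'.$$
This vector satisfies $|Y|\lesssim k^{-1/2}$ and depends only on $B(0,30)$. Let $\mathbb E^\circ$ denote expectation at the constant intensity $\Lambda=ke^{h(0)}/|B|$. Reflection gives $\mathbb E^\circ Y=0$.

Put $\rho=e^{-h(0)/d}=1+\widetilde O(\eta)$. Under $\mathbb E^\circ$, the points $X_i/\rho$ have intensity $k/|B|$. We use them to define $\xi_k$ and $Z_k$.

**1. The likelihood ratio.** Let $\phi=e^{h-h(0)}-1$. With products, sums and integrals over $B(0,40\rho)$, the likelihood ratio and its linear part are
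$$\mathcal L=e^{-\Lambda\int\phi}\prod_i(1+\phi(X_i)),\qquad\mathcal L_1=\sum_i\phi(X_i)-\Lambda\int\phi .$$
The Poisson exponential formula gives
$$\mathbb E^\circ(\mathcal L-1-\mathcal L_1)^2=e^v-1-v,\qquad v=\Lambda\int\phi^2\le Ck\varepsilon^2\le C\eta^2 .$$
Also, $\phi(y)=\nabla h(0)\cdot y+O(\eta\varepsilon)$. Hence
$$\mathcal L=1+\rho\sqrt k\,\nabla h(0)\cdot Z_k+O_{L^2}(\eta\sqrt k\,\varepsilon).$$
By Cauchy–Schwarz,
$$\mathbb EY=\rho\,\mathbb E^\circ\big[\sqrt k\,YZ_k^T\big]\nabla h(0)+\widetilde O(\eta\varepsilon).\tag{18}$$

**2. The degrees.** Work at constant intensity, in coordinates divided by $\rho$. Apply (16) to balls, differences of balls and shells. W.o.p., we have $|\xi_k|\lesssim1$ and
$$r_i^d=1+\frac{\xi_k(X_i)}{\sqrt k}+\widetilde O(k^{-3/4}),\qquad
|\xi_k(y)-\xi_k(y')|\lesssim\eta\quad\text{if }|y-y'|\le C\eta^2.\tag{19}$$

Partition the directions at $X_i$ into $O(\eta^{-2(d-1)})$ cones of angular diameter at most $\eta^2$, using a grid on the faces of a cube. Suppose that cone $l$ has spherical measure $\sigma_l$ and contains the direction $\omega_l$.

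Only vertices at distance $1+\widetilde O(k^{-1/2})$ from $X_i$ can be counted in (17). By (19), every such vertex in cone $l$ has
$$r_j^d=1+k^{-1/2}\big(\xi_k(X_i+\omega_l)+\widetilde O(\eta)\big).$$
The contribution of this cone therefore lies between the counts of two sets, each an intersection of the cone with a shell. By (16), it equals
$$\sqrt k\,\sigma_l\Big[\big(\chi\xi_k(X_i+\omega_l)-\chi\xi_k(X_i)\big)_++\widetilde O(\eta)\Big]+\widetilde O(k^{1/4}).$$
Sum over cones and use $\eta^{-2(d-1)}k^{-1/4}\le\eta^2$. Together with (19), this gives
$$F_i=\mathcal N(\chi\xi_k)(y)+\widetilde O(\eta)\qquad\text{whenever }|X_i-y|\le C\eta^2.\tag{20}$$

**3. Combination.** Each state is within $O(\eta^2)$ of its vertex. Lemma 1(a), equation (20) and the substitution $x'=\rho y$ show that, w.o.p.,
$$\sqrt k\,Y=\chi\,\mathcal Y(\chi\xi_k)+\widetilde O(\eta).$$
The exceptional event is negligible in (18), because $\sqrt k\,Y=\widetilde O(1)$ and both $\mathcal Y(\chi\xi_k)$ and $Z_k$ have uniformly bounded moments. Equation (3) now gives
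$$\mathbb EY=\kappa_k\nabla h(0)+\widetilde O(\eta\varepsilon).\qquad\square$$
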